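# Output-Feedback Controller Matching by Inverse Optimality with Models of Least Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zanon and Bemporad proved that every stabilizing static state feedback is optimal for a positive-definite quadratic stage cost. We extend this theorem to every stabilizing linear time-invariant output feedback of a strictly proper discrete-time plant, and we determine exactly how many states the extension needs. Each such controller is the unique solution of a linear quadratic Gaussian (LQG) problem with positive-definite cost and noise covariance, posed on the plant augmented by stable disturbance and filter states. Cross terms are allowed, and the cost also weights the measured output if the controller has direct feedthrough.

We characterize the feasible numbers of added states by the invariant subspaces of the closed loop. For a plant of order $n$ and a minimal controller of order $n_c$, the least model order is at most $n+n_c$, and this bound is attained. For minimal single-input single-output loops and generic multivariable loops it equals $\max\{n,n_c\}$, apart from an explicit parity exception that costs one state. Computing it is NP-hard in general. The weights define a strictly convex moving horizon estimator and predictive controller that reproduce the given controller while their constraints are inactive.

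## I. Introduction

Model Predictive Control (MPC) is often added to a loop that already has a satisfactory linear controller. Controller matching seeks an MPC cost that preserves this controller away from the constraints [1], [2]. The underlying inverse problem goes back to Kalman [3], and Kreindler and Jameson [4] observed that state-input cross terms allow any gain to be reproduced. Zanon and Bemporad [5] proved that every stabilizing discrete-time state feedback is the Linear Quadratic Regulator (LQR) of a positive-definite cost. By duality, they also matched a given observer with a Moving Horizon Estimator (MHE).

Most baseline controllers are dynamic output feedbacks that do not come split into a gain and an observer. In [1] the controller dynamics are appended to the plant model. In [5] past inputs and outputs are treated as a measured state, which takes $2n-1$ states for a single-input single-output (SISO) plant with $n$ input and output lags.

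A second line of work rewrites the controller in observer-based form [6]–[9]. It needs only $\max\{n,n_c\}$ states, but it assumes that a nonsymmetric Riccati equation has a real solution of full rank; see, e.g., [9, Theorem 3]. This assumption can fail, since not every stabilizing compensator is observer-based [10]. The Youla parametrization gives an observer-based form once enough states are added [11]. To our knowledge, the number of states that must be added has not been determined.

In this paper we solve the matching problem for all stabilizing linear time-invariant output feedbacks, with positive-definite weights and a model of the least possible order. The main result is a necessary and sufficient condition for matching with prescribed numbers of disturbance and filter states. It requires no genericity or Riccati solvability assumption. It contains the theorem of [5] and the orders obtained in [6]–[9] as special cases. Its lower bound applies to every time-invariant observer-based controller built on such a model, however the gains are chosen.

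Section II states the problem and Section III solves it. Section IV evaluates the least order in the worst, SISO and generic cases, and studies the complexity of computing it. Section V treats MPC and MHE, Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

Consider the plant
$$x_+=Ax+Bu,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$, $n\ge1$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The baseline controller is given by a minimal realization
$$\eta_+=A_c\eta+B_cy,\qquad u=C_c\eta+D_cy \tag{2}$$
of order $n_c\ge0$. We assume that
$$A_{\rm cl}=\begin{bmatrix}A+BD_cC&BC_c\\B_cC&A_c\end{bmatrix} \tag{3}$$
is stable, meaning that its eigenvalues lie in the open unit disk. In particular, $(A,B)$ is stabilizable. Matrices and subspaces are real unless stated otherwise, empty blocks are allowed, and $|z|_P^2=z^\top Pz$.

A *model of type* $(n_f,n_d)$ of $(A,B,C)$ is a triple that, in some basis, has the form
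$$\bar A=\begin{bmatrix}A_f&*&*\\0&A&*\\0&0&A_d\end{bmatrix},\quad \bar B=\begin{bmatrix}*\\B\\0\end{bmatrix},\quad \bar C=\begin{bmatrix}0&C&*\end{bmatrix}, \tag{4}$$
where $A_f$ and $A_d$ have sizes $n_f$ and $n_d$. Its order is $N=n+n_f+n_d$. The first block is a filter whose state can be weighted in the cost, and the last block is a disturbance generator. The model retains the state $x$ and the transfer function of the plant.

Equivalently, there are a subspace $\mathcal R\subseteq\mathbb R^N$ of codimension $n_d$ and a linear surjection $\pi:\mathcal R\to\mathbb R^n$ with $\dim\ker\pi=n_f$ such that
$$\bar A\mathcal R\subseteq\mathcal R,\quad \operatorname{im}\bar B\subseteq\mathcal R,\quad \pi\bar B=B,\qquad \pi\bar A=A\pi,\ \ \bar C=C\pi\ \text{ on }\mathcal R. \tag{5}$$
By the Kalman decomposition, every realization of the transfer function of a minimal triple is a model of that triple. For minimal plants, (4) is therefore no restriction.

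An LQG problem is posed on a stabilizable and detectable model, so $A_f$ and $A_d$ must be stable. The dynamics are
$$\xi_{k+1}=\bar A\xi_k+\bar Bu_k+w_k,\qquad y_k=\bar C\xi_k+v_k, \tag{6}$$
where the pairs $(w_k,v_k)$ are independent, zero-mean and Gaussian with covariance $W$. The weights are
$$H=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}\succ0,\qquad W=\begin{bmatrix}W_{ww}&W_{wv}\\W_{wv}^\top&W_{vv}\end{bmatrix}\succ0,$$
and we write $\ell_0(\xi,u)=|(\xi,u)|_H^2$. There are two information patterns.

- In the *strictly causal* problem, $u_k$ is a function of $y_0,\dots,y_{k-1}$, and the stage cost is $\ell=\ell_0$.
- In the *causal* problem, $u_k$ may also depend on $y_k$, and the stage cost is a positive-definite quadratic form in $(\xi,u,y)$. With $v=y-\bar C\xi$, we write it as
$$\ell(\xi,u,v)=\ell_0(\xi,u)+2v^\top(M_\xi\xi+Mu)+v^\top M_vv. \tag{7}$$

We use the following standard fact [12]. If $(\bar A,\bar B)$ is stabilizable and $H\succ0$, there is a unique triple $(P,K,\Gamma)$ with $P\succ0$, $\Gamma\succ0$ and $\bar A-\bar BK$ stable such that
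$$\ell_0(\xi,u)+|\bar A\xi+\bar Bu|_P^2=|\xi|_P^2+|u+K\xi|_\Gamma^2\quad\text{for all }\xi,u. \tag{8}$$
This is the discrete algebraic Riccati equation. Applied to $(\bar A^\top,\bar C^\top,W)$, it gives a triple $(\Pi,L^\top,\Sigma)$, where $\Pi$, $L$ and $\Sigma$ are the error covariance, gain and innovation covariance of the stationary Kalman predictor.

We take $\xi_0\sim\mathcal N(0,\Pi)$, independent of the noise, and minimize
$$J_T=\mathbb E\Big[|\xi_T|_P^2+\sum_{k=0}^{T-1}\ell(\xi_k,u_k,v_k)\Big]$$
over all measurable policies with square-integrable inputs. As Lemma 2 recalls, the solution does not depend on $T$ and has the observer-based form
$$\nu_k=y_k-\bar C\hat\xi_k,\qquad u_k=-K\hat\xi_k+D\nu_k,\qquad \hat\xi_{k+1}=\bar A\hat\xi_k+\bar Bu_k+L\nu_k, \tag{9}$$
with $\hat\xi_0=0$. As a system from $y$ to $u$, (9) has feedthrough $D$ and matrices
$$\bar B_c=L+\bar BD,\qquad \bar C_c=-K-D\bar C,\qquad \bar A_c=\bar A-\bar BK-\bar B_c\bar C. \tag{10}$$

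**Problem 1 (LQG controller matching).** Given (1) and (2), find a model and positive-definite weights whose optimal controller has the transfer function of (2). Determine the least order $N^\star$ of such a model.

For state feedback the plant itself is always an adequate model [5]. For output feedback it need not be.

**Example 1 (Delayed feedback).** Let $x_+=x+u$, $y=x$ and $u_k=-gy_{k-1}$, with $1/4<g<1$. The closed-loop poles are the roots of $z^2-z+g$, which are stable and not real. A controller (9) built on the plant itself gives the real poles $1-K$ and $1-L$. Hence $N^\star>1$.

## III. Solution to the Inverse LQG Problem

We begin with three lemmas. The first is the separation principle, in a form that covers the cost (7).

**Lemma 2.** For every $T$, the almost surely unique minimizer of $J_T$ is (9). In the strictly causal problem $D=0$. In the causal problem
$$D=-\big(K\Pi\bar C^\top+\Gamma^{-1}(\bar B^\top PW_{wv}+M^\top W_{vv})\big)\Sigma^{-1}. \tag{11}$$

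*Proof.* Put $g_k=\Gamma^{-1}(\bar B^\top Pw_k+M^\top v_k)$, with $M=0$ in the strictly causal case. The pair $(w_k,v_k)$ has zero mean and is independent of $\xi_k$. Summing (8) along (6) and completing the square therefore gives
$$J_T=c+\sum_{k=0}^{T-1}\mathbb E|u_k+K\xi_k+g_k|_\Gamma^2,$$
where $c$ does not depend on the policy.

Run the predictor in (9) with the applied inputs, and set $e_k=\xi_k-\hat\xi_k$. Then
$$e_{k+1}=(\bar A-L\bar C)e_k+w_k-Lv_k,\qquad \nu_k=\bar Ce_k+v_k.$$
These variables are jointly Gaussian and do not depend on the policy. By the Kalman filter equations, $e_k$ has covariance $\Pi$, and $(e_k,w_k,v_k)$ is independent of $\nu_0,\dots,\nu_{k-1}$. Moreover, $(y_0,\dots,y_k)$ and $(\nu_0,\dots,\nu_k)$ determine each other.

The conditional mean of $Ke_k+g_k$ given the available measurements is thus $-D\nu_k$, with $D$ as stated. The residual does not depend on the policy, so
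$$J_T=c'+\sum_{k=0}^{T-1}\mathbb E|u_k+K\hat\xi_k-D\nu_k|_\Gamma^2$$
for another constant $c'$. Since $\Gamma\succ0$, the claim follows. ∎

The next lemma is the theorem of [5] together with its dual and one further step for the feedthrough.

**Lemma 3.** Let $\bar A-\bar BK$ and $\bar A-L\bar C$ be stable, and let $D$ be arbitrary. Then (9) solves a causal problem with positive-definite weights. If $D=0$, it also solves a strictly causal one. In both cases $\Gamma\succ0$ can be prescribed.

*Proof.* Let $\Phi=\bar A-\bar BK$, and let $P_0\succ0$ solve $P_0-\Phi^\top P_0\Phi=I$. Define $\ell_0$ by (8) with $P=\varepsilon P_0$. In terms of $\tilde u=u+K\xi$,
$$\ell_0=\varepsilon|\xi|^2-2\varepsilon\tilde u^\top\bar B^\top P_0\Phi\xi+\tilde u^\top(\Gamma-\varepsilon\bar B^\top P_0\bar B)\tilde u.$$
The Schur complement of the block $\varepsilon I$ is $\Gamma-O(\varepsilon)$, so $H\succ0$ for small $\varepsilon>0$. The same construction for $(\bar A^\top,\bar C^\top,L^\top)$ gives $W\succ0$.

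In the causal case, (11) can be solved for $M$ because $\Gamma$, $\Sigma$ and $W_{vv}$ are invertible. Take $M_\xi=0$ and $M_v=\beta I$. Then (7) is positive definite for large $\beta$, and Lemma 2 applies. ∎

The third lemma extends a stable family of trajectories of a system until it covers the whole state space. We will apply it to both the plant and the controller.

**Lemma 4.** Let $(A,B)$ be any stabilizable pair of order $n$. Let $\Lambda$ be stable, and suppose that
$$V\Lambda=AV+BU_0.$$
No rank condition is imposed on $V$. Let the columns of $E$ be a basis of a complement of $\operatorname{im}V$, and put $\pi=[V\ \ E]$. Then there are matrices
$$\Phi=\begin{bmatrix}\Lambda&\Lambda_{01}\\0&\Lambda_1\end{bmatrix},\qquad U=[U_0\ \ F],\qquad \tilde B$$
such that:

1. $\Lambda_1$ is stable, $\pi\Phi=A\pi+BU$ and $\pi\tilde B=B$;
2. $\Phi-\tilde BU$ leaves $\ker\pi$ invariant and is stable on it.

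*Proof.* Define $Z$ by $ZV=0$ and $ZE=I$. We claim that $(ZAE,ZB)$ is stabilizable. Suppose that $q^*ZAE=\lambda q^*$ and $q^*ZB=0$, with $|\lambda|\ge1$. Then
$$q^*ZAV=q^*Z(V\Lambda-BU_0)=0,$$
so $q^*ZA\pi=\lambda q^*Z\pi$. As $\pi$ is onto, $q^*ZA=\lambda q^*Z$. Stabilizability of $(A,B)$ gives $q^*Z=0$, hence $q=0$, which proves the claim.

Choose $F$ so that $\Lambda_1=Z(AE+BF)$ is stable. The columns of $AE+BF-E\Lambda_1$ lie in $\ker Z=\operatorname{im}V$, so this matrix equals $V\Lambda_{01}$ for some $\Lambda_{01}$. This gives $\pi\Phi=A\pi+BU$, with $\Phi$ stable.

Next take any $B_0$ with $\pi B_0=B$. Then $\pi(\Phi-B_0U)=A\pi$, so $\ker\pi$ is invariant under $\Phi-B_0U$. Let the columns of $G$ be a basis of $\ker\pi$, and write $(\Phi-B_0U)G=G\Psi$.

If $\Psi q=\lambda q$ and $UGq=0$ with $q\ne0$, then $\Phi Gq=\lambda Gq$, so $|\lambda|<1$. Thus $(UG,\Psi)$ is detectable. Choose $\Omega$ with $\Psi-\Omega UG$ stable, and set $\tilde B=B_0+G\Omega$. Then $\pi\tilde B=B$ and $(\Phi-\tilde BU)G=G(\Psi-\Omega UG)$. ∎

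For a subspace $\mathcal V\subseteq\mathbb R^n\times\mathbb R^{n_c}$, define
$$\varphi(\mathcal V)=\dim\{\eta:(0,\eta)\in\mathcal V\},\qquad \delta(\mathcal V)=n_c-\dim\{\eta:(x,\eta)\in\mathcal V\text{ for some }x\}.$$
Thus $\varphi$ counts the controller directions in $\mathcal V$ that the plant state does not determine, and $\delta$ counts those that $\mathcal V$ misses. These are exactly the numbers of states that have to be added.

**Theorem 5.** Let the minimal controller (2) stabilize the plant (1). For all $n_f,n_d\ge0$, the following are equivalent.

- **(i)** The controller (2) is the unique optimal controller of a causal LQG problem with positive-definite stage cost and noise covariance, posed on a model of type $(n_f,n_d)$.
- **(ii)** For some model of type $(n_f,n_d)$ and some matrices $K,L,D$, not required to be stabilizing, (9) has the transfer function of (2).
- **(iii)** There is a real $A_{\rm cl}$-invariant subspace $\mathcal V$ with $\varphi(\mathcal V)\le n_f$ and $\delta(\mathcal V)\le n_d$.

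If $D_c=0$, the equivalence also holds with the strictly causal problem in (i). In particular, Problem 1 always has a solution, and
$$N^\star=n+\min_{A_{\rm cl}\mathcal V\subseteq\mathcal V}\big(\varphi(\mathcal V)+\delta(\mathcal V)\big). \tag{12}$$

*Proof.* Lemma 2 shows that (i) implies (ii).

*(ii) implies (iii).* Let $(\mathcal R_1,\pi_1)$ be as in (5). Equality of the transfer functions gives $D=D_c$. Since (2) is minimal, $(\bar A_c,\bar B_c,\bar C_c)$ is a model of $(A_c,B_c,C_c)$. Let $(\mathcal R_2,\pi_2)$ be the corresponding pair in (5).

Put $U=-K$, $Y=\bar C$ and $\Phi=\bar A-\bar BK$. By (10),
$$\Phi=\bar A+\bar BU=\bar A_c+\bar B_cY,\qquad U=\bar C_c+D_cY.$$
Hence $\mathcal R_1$ and $\mathcal R_2$ are both $\Phi$-invariant, and
$$\begin{aligned}\pi_1\Phi&=A\pi_1+BU,& Y&=C\pi_1&&\text{on }\mathcal R_1,\\ \pi_2\Phi&=A_c\pi_2+B_cY,& U&=C_c\pi_2+D_cY&&\text{on }\mathcal R_2.\end{aligned} \tag{13}$$
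On $\mathcal R_1\cap\mathcal R_2$ all four identities hold. Eliminating $U$ and $Y$ gives
$$\begin{bmatrix}\pi_1\\\pi_2\end{bmatrix}\Phi=A_{\rm cl}\begin{bmatrix}\pi_1\\\pi_2\end{bmatrix}\quad\text{on }\mathcal R_1\cap\mathcal R_2.$$
Therefore $\mathcal V=\{(\pi_1\xi,\pi_2\xi):\xi\in\mathcal R_1\cap\mathcal R_2\}$ is $A_{\rm cl}$-invariant. It satisfies
$$\varphi(\mathcal V)=\dim\pi_2(\ker\pi_1\cap\mathcal R_2)\le n_f.$$
Since $\pi_2$ is onto, it also satisfies
$$\delta(\mathcal V)=n_c-\dim\pi_2(\mathcal R_1\cap\mathcal R_2)\le\dim\mathcal R_2-\dim(\mathcal R_1\cap\mathcal R_2)\le\operatorname{codim}\mathcal R_1=n_d.$$

*(iii) implies (i).* It suffices to treat $n_f=\varphi(\mathcal V)$ and $n_d=\delta(\mathcal V)$. Larger types are obtained by padding $\bar A,\bar B,\bar C,K,L$ with zeros before Lemma 3 is applied. The construction extends $\mathcal V$ once on the plant side and once on the controller side, and then joins the two extensions along $\mathcal V$.

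Let $s=\dim\mathcal V$, and let $V=\begin{bmatrix}V_1\\V_2\end{bmatrix}$ be a basis matrix of $\mathcal V$. Then $A_{\rm cl}V=V\Lambda$ with $\Lambda$ stable. With $Y_0=CV_1$ and $U_0=C_cV_2+D_cY_0$, this reads
$$V_1\Lambda=AV_1+BU_0,\qquad V_2\Lambda=A_cV_2+B_cY_0.$$
Apply Lemma 4 to each identity, and denote the results by $E_i,F_i,\Lambda_{0i},\Lambda_i,\tilde B_i$ for $i=1,2$. On
$$\mathbb R^N=\mathbb R^s\oplus\mathbb R^{n-\operatorname{rank}V_1}\oplus\mathbb R^{n_c-\operatorname{rank}V_2},$$
define
$$\Phi=\begin{bmatrix}\Lambda&\Lambda_{01}&\Lambda_{02}\\0&\Lambda_1&0\\0&0&\Lambda_2\end{bmatrix},\qquad \begin{bmatrix}U\\Y\end{bmatrix}=\begin{bmatrix}U_0&F_1&C_cE_2+D_cF_2\\Y_0&CE_1&F_2\end{bmatrix}. \tag{14}$$

Let $\mathcal R_1$ be the sum of the first and second summands, and $\mathcal R_2$ the sum of the first and third. Put $\pi_i=[V_i\ \ E_i]$ on $\mathcal R_i$. Both subspaces are $\Phi$-invariant, and (13) holds by Lemma 4 and (14). Let $\bar B$ and $\bar B_c$ be $\tilde B_1$ and $\tilde B_2$, viewed as maps into $\mathcal R_1$ and $\mathcal R_2$. Set
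$$\bar A=\Phi-\bar BU,\quad \bar C=Y,\quad K=-U,\quad L=\bar B_c-\bar BD_c,\quad D=D_c. \tag{15}$$

The first line of (13) gives (5) for $(\mathcal R_1,\pi_1)$. Hence $(\bar A,\bar B,\bar C)$ is a model of the plant, of type
$$(\dim\ker V_1,\ n_c-\operatorname{rank}V_2)=(\varphi(\mathcal V),\delta(\mathcal V)).$$
Its filter block is stable by Lemma 4, and its disturbance block is $\Lambda_2$.

The matrices (10) are $\bar A_c=\Phi-\bar B_cY$ and $\bar C_c=U-D_cY$. By the second line of (13), $(\bar A_c,\bar B_c,\bar C_c)$ is a model of $(A_c,B_c,C_c)$, so (9) has the transfer function of (2). The filter block of this model is stable by Lemma 4, and its disturbance block is $\Lambda_1$.

It remains to show that $\bar A-L\bar C$ is stable. Connect the noise-free model to (9), and write both in the form (4). The filter states influence no other state, and the disturbance states are influenced by no other state. The interconnection is therefore block triangular. Its diagonal blocks are the two filter blocks, $A_{\rm cl}$, $\Lambda_1$ and $\Lambda_2$, so it is stable.

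In the coordinates $(\xi,\xi-\hat\xi)$, the same interconnection is block triangular with diagonal blocks $\bar A-\bar BK$ and $\bar A-L\bar C$. Both are thus stable, and Lemma 3 gives (i). ∎

**Remark 1.** Take $C=I$, $n_c=0$, $D_c=-\hat K$ and $V=I$. Then (15) returns the plant and $K=\hat K$, and (8) says that $\hat K$ is the LQR gain of a matrix $H\succ0$. This is the main theorem of [5].

The Riccati equation used in [6]–[9] says that the graph of a matrix $\Theta\in\mathbb R^{n_c\times n}$ is $A_{\rm cl}$-invariant. If $\Theta$ has full rank, its graph has $\varphi=0$ and $\delta=\max\{0,n_c-n\}$, which gives the order $\max\{n,n_c\}$.

**Remark 2.** Projecting and intersecting closed-loop invariant subspaces is a classical tool of geometric control [13]. The last step of Lemma 4 adapts the placement of free observer poles in [9, Theorem 4]. For $\mathcal V=\{0\}$, (14) is the familiar realization of order $n+n_c$ of coprime factors of the plant and controller [11]. The new ingredients are the construction for an arbitrary $\mathcal V$ and the matching lower bound.

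For strictly proper controllers, a few more states remove all cross terms.

**Corollary 6.** If $D_c=0$, then (2) solves a strictly causal LQG problem with $H\succ0$, $W\succ0$, $S=0$ and $W_{wv}=0$ on a model of order $N^\star+m+p$.

*Proof.* Start from a strictly causal solution of order $N^\star$. For small $\varepsilon>0$, put $G_a=(R-\varepsilon I)^{1/2}$ and $F_a=G_a^{-1}S$. Then
$$\ell_0=|\xi|_{Q'}^2+\varepsilon|u|^2+|F_a\xi+G_au|^2,\qquad Q'=Q-F_a^\top F_a\succ0.$$
In the same way,
$$W=\operatorname{diag}(W',\varepsilon I)+\begin{bmatrix}F_b\\G_b\end{bmatrix}\begin{bmatrix}F_b\\G_b\end{bmatrix}^\top,\qquad W'\succ0,$$
where $F_b$ and $G_b$ have $p$ columns. Consider the stabilizable and detectable model
$$a_+=F_a\xi+G_au,\qquad \xi_+=\bar A\xi+\bar Bu+F_bb,\qquad b_+=0,\qquad y=\bar C\xi+G_bb.$$
Give it the state weight $\operatorname{diag}(I,Q',I)$, input weight $\varepsilon I$, process covariance $\operatorname{diag}(I,W',I)$ and measurement covariance $\varepsilon I$.

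From a state with $b=0$, the infinite-horizon deterministic cost is $|a_0|^2+\sum_k\ell_0(\xi_k,u_k)$. The LQR gain is therefore $[0\ \ K\ \ *]$. The transposed problem has the same structure with $a$ and $b$ exchanged, so the transposed Kalman gain is $[*\ \ L^\top\ \ 0]$. In the resulting controller, $\hat b$ stays zero and $\hat a$ affects neither $\hat\xi$ nor $u$. The transfer function is thus unchanged. ∎

## IV. The Least Model Order

With the notation of the proof of Theorem 5, an invariant subspace of dimension $s$ yields the order
$$N(\mathcal V)=n+n_c+s-\operatorname{rank}V_1-\operatorname{rank}V_2. \tag{16}$$

### Worst Case

**Proposition 7.** We have $\max\{n,n_c\}\le N^\star\le n+n_c$. For all $n,n_c\ge1$, the upper bound is attained by a minimal plant with two inputs and one output.

*Proof.* The lower bound follows from (16), and $\mathcal V=\{0\}$ gives the upper bound.

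For equality, take $y=z^{-n}u_1$ and the controller $u_1=0$, $u_2=z^{-n_c}y$, both realized as shift registers. Then $A_{\rm cl}$ is a single nilpotent Jordan block in these coordinates, so its invariant subspaces are coordinate subspaces. One that contains $j$ controller coordinates has $\varphi=j$ and $\delta=n_c-j$. ∎

Section VI gives an unstable plant for which the upper bound is also attained.

### SISO and Generic Loops

The parity obstruction of Example 1 is well known in the literature on observer-based forms [6], [7], [10]. The next result shows that it is the only obstruction for SISO and generic loops, and that it occurs only when $n=n_c$.

**Proposition 8.** Suppose that $m=p=1$ and the plant is minimal. Then
$$N^\star=\begin{cases}n+1,&\text{if $n=n_c$ is odd and $A_{\rm cl}$ has no real eigenvalue},\\ \max\{n,n_c\},&\text{otherwise.}\end{cases} \tag{17}$$
For any fixed $n,n_c,m,p$, the same formula holds for all data that satisfy the assumptions of Theorem 5 and lie outside a proper algebraic set.

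*Proof.* We first show that, for a minimal SISO plant and controller, every real or complex invariant subspace satisfies
$$\operatorname{rank}V_1=\min\{s,n\},\qquad \operatorname{rank}V_2=\min\{s,n_c\}. \tag{18}$$
This step does not use stability.

In controllable canonical form, every plant trajectory satisfies $x_k=(\zeta_k,\dots,\zeta_{k+n-1})$ for a scalar sequence $\zeta$. The map from the initial closed-loop state to $\zeta$ is injective. Indeed, $\zeta\equiv0$ gives $x\equiv0$, hence $y\equiv0$ and $u\equiv0$, and observability of the controller gives $\eta_0=0$.

The image of $\mathcal V$ is therefore an $s$-dimensional space of sequences. All of them satisfy the recurrence of order $s$ given by the characteristic polynomial of $\Lambda$. The image is thus the full solution space of this recurrence, and $\zeta_0,\dots,\zeta_{s-1}$ are coordinates on it. This proves the first equality in (18). Exchanging plant and controller proves the second, which is trivial if $n_c=0$.

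By (16) and (18),
$$N(\mathcal V)=\max\{n,\ n_c,\ s,\ n+n_c-s\}.$$
This equals $\max\{n,n_c\}$ exactly when $s$ lies between $n$ and $n_c$, endpoints included. By reordering the real Schur form, $A_{\rm cl}$ has real invariant subspaces of every even dimension up to $n+n_c$. It has them in every odd dimension in this range if it has a real eigenvalue, and in none otherwise. Hence a suitable $s$ exists except in the first case of (17), where $s=n\pm1$ is best.

For general $m,p$, consider the complex data for which some complex invariant subspace violates (18). For each $s$, this set is the projection of an algebraic subset of the product of the data space and a Grassmannian. Grassmannians are projective varieties, so the projection is algebraic. The union over $s$ does not contain a minimal SISO pair padded with zero inputs and outputs, so it is a proper algebraic set. Outside it, (18) holds and gives (17) as above. ∎

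### Computing the Least Order

**Proposition 9.**

**(a)** If the eigenvalues of $A_{\rm cl}$ are real and simple, $N^\star$ can be computed from the eigenvectors with polynomially many rank evaluations.

**(b)** For each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $N^\star=n$ from $N^\star\ge n+n^{1-\varepsilon}$. This holds for rational data with $n_c=n$, $B=C=I$, $D_c=0$ and simple closed-loop eigenvalues.

*Proof.* (a) The invariant subspaces are the spans of sets $\mathcal I$ of eigenvectors. Let $r_1(\mathcal I)$ and $r_2(\mathcal I)$ be the ranks of their plant and controller parts. By (16), we must maximize $r_1(\mathcal I)+r_2(\mathcal I)-|\mathcal I|$.

Choose $\mathcal I_1,\mathcal I_2\subseteq\mathcal I$ that index bases of the two families. Their intersection is independent in both families and has at least $r_1(\mathcal I)+r_2(\mathcal I)-|\mathcal I|$ elements. The maximum is therefore the largest size of a common independent set of two matroids. Edmonds' algorithm finds such a set with polynomially many independence tests [14].

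(b) Given triples of distinct unnegated Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable of each triple true [15, Problem LO4]. Add one common new variable to all triples, and ask for exactly two true variables in each resulting clause. This problem is equivalent, because complementing a solution lets us assume that the new variable is true.

Suppose there are $q$ clauses, and let $O$ be the set of the $4q$ occurrences of variables. Let $\tau$ permute the occurrences of each variable cyclically. Introduce $n=8q$ *modes* $o^+,o^-$ for $o\in O$. To each mode $i$ assign two standard basis vectors $\alpha_i,\beta_i$ of $\mathbb R^{2n}$. For a set $\mathcal I$ of modes, let $\mathcal E_{\mathcal I}$ be the span of their basis vectors. We define two matrices $X_1,X_2\in\mathbb R^{n\times2n}$.

Label the standard basis of $\mathbb R^n$ by $a_o,b_o$ for $o\in O$, and set
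$$X_1\alpha_{o^+}=X_1\alpha_{o^-}=a_o,\qquad X_1\beta_{o^+}=b_o,\qquad X_1\beta_{o^-}=b_{\tau(o)}.$$
Then $X_1$ maps $\mathcal E_{\mathcal I}$ bijectively onto $\mathbb R^n$ if and only if, for every $o$, the set $\mathcal I$ contains exactly one of $o^+,o^-$ and exactly one of $\tau(o)^+,o^-$. Equivalently, $\mathcal I$ encodes a truth assignment, with $o^+\in\mathcal I$ when the variable at $o$ is true and $o^-\in\mathcal I$ when it is false.

For $X_2$, group the modes by clause and sign, and split $\mathbb R^n$ into one copy of $\mathbb R^4$ per group. Map the eight basis vectors of a group to $(1,j,j^2,j^3)$, $j=1,\dots,8$, in its copy. Any four of these vectors are independent. Hence $X_2$ maps $\mathcal E_{\mathcal I}$ bijectively onto $\mathbb R^n$ if and only if $\mathcal I$ contains exactly two modes of each group.

Now multiply the columns of $X_2$ indexed by $\alpha_{o^+}$ and $\beta_{o^-}$ by a scalar $t$. For $t\ne0$ the preceding property is unchanged. At $t=0$, the matrix $X=\begin{bmatrix}X_1\\X_2\end{bmatrix}$ is block triangular after a column permutation, and its diagonal blocks are a permutation matrix and Vandermonde matrices. Thus $\det X$ is a nonzero polynomial in $t$ of degree at most $n$. Choose $t\in\{1,\dots,n+1\}$ for which $X$ is invertible.

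Choose distinct rationals $\theta_i\in(0,1)$ of polynomial bit length, and set
$$A_{\rm cl}=X\operatorname{diag}_i\left(\begin{bmatrix}0&-\theta_i\\\theta_i&0\end{bmatrix}\right)X^{-1}.$$
This matrix is stable and has simple eigenvalues. With $B=C=I$ and $D_c=0$, its blocks define $A,C_c,B_c,A_c$ through (3).

The controller is minimal. If it were unobservable, $A_{\rm cl}$ would have an eigenvector $(0,\eta)=Xh$ with $h$ supported on one mode. This is impossible because $X_1\alpha_i$ and $X_1\beta_i$ are independent. If it were uncontrollable, $A_{\rm cl}$ would have a left eigenvector $(0,\psi^*)$, and $\psi^*X_2$ would be supported on one mode. This is impossible because $X_2$ keeps full row rank when two columns are deleted.

The real invariant subspaces of $A_{\rm cl}$ are the spaces $X\mathcal E_{\mathcal I}$. Since $n_c=n$, (16) gives $N^\star=n$ exactly when $X_1$ and $X_2$ are both bijective on some $\mathcal E_{\mathcal I}$. This happens exactly when the clauses can be satisfied.

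Finally, write $n_0=8q$ and take the direct sum of $k=n_0^{\lceil1/\varepsilon\rceil}$ copies, with all $\theta_i$ distinct. Its invariant subspaces are direct sums of invariant subspaces of the copies, and $\varphi,\delta$ are additive. For the total order $n=kn_0$, the excess $N^\star-n$ is zero in the satisfiable case and at least $k\ge n^{1-\varepsilon}$ otherwise. The construction takes polynomial time. ∎

In particular, it is NP-hard to decide whether a stabilizing full-order controller is an LQG controller of the plant itself.

## V. MPC and MHE Matching Problem

Fix a causal solution of Problem 1, and run the predictor in (9) with the applied inputs. At time $k$, for a window starting at $k_0\le k$, the MHE solves
$$\min\ |\xi_{k_0}-\hat\xi_{k_0}|_{\Pi^{-1}}^2+\sum_{j=k_0}^{k}|(w_j,v_j)|_{W^{-1}}^2. \tag{19}$$
The constraints are the state equation of (6) for $k_0\le j<k$, its output equation for $k_0\le j\le k$, and any linear inequalities. Let $\xi_k^\star,w_k^\star,v_k^\star$ be the last components of the solution.

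The MPC, with horizon $T\ge1$, then solves
$$\begin{aligned}\min\ \ &\ell(\chi_0,\mu_0,v_k^\star)+\sum_{j=1}^{T-1}\ell_0(\chi_j,\mu_j)+|\chi_T|_P^2\\ \text{s.t.}\ \ &\chi_0=\xi_k^\star,\qquad \chi_1=\bar A\chi_0+\bar B\mu_0+w_k^\star,\\ &\chi_{j+1}=\bar A\chi_j+\bar B\mu_j,\qquad j=1,\dots,T-1,\end{aligned} \tag{20}$$
again with any linear inequalities, and applies $u_k=\mu_0^\star$.

**Proposition 10.** After elimination of the equality constraints, (19) and (20) are strictly convex quadratic programs. If both are feasible at time $k$ and no inequality is active at their solutions, then $u_k=-K\hat\xi_k+D\nu_k$. As long as this has held since time zero, the inputs coincide with those of (2) started from $\eta_0=0$.

*Proof.* Strict convexity follows from positive definiteness of $\Pi$, $W$, $\ell$ and $P$. By convexity, inactive inequalities can be removed.

The solution of (19) is then the posterior mode, hence the posterior mean, in a linear Gaussian model with prior $\mathcal N(\hat\xi_{k_0},\Pi)$ and known inputs. Therefore
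$$\xi_k^\star=\hat\xi_k+\Pi\bar C^\top\Sigma^{-1}\nu_k,\qquad w_k^\star=W_{wv}\Sigma^{-1}\nu_k,\qquad v_k^\star=W_{vv}\Sigma^{-1}\nu_k.$$
By (8), the optimal cost in (20) from $\chi_1$ onward is $|\chi_1|_P^2$. Using (8) once more for the first stage gives
$$\mu_0^\star=-K\xi_k^\star-\Gamma^{-1}(\bar B^\top Pw_k^\star+M^\top v_k^\star).$$
By (11), this equals $-K\hat\xi_k+D\nu_k$. The last claim holds because (9) and (2) have the same transfer function. ∎

The design thus has three steps:

1. Choose an invariant subspace of $A_{\rm cl}$, for instance from a real Schur form.
2. Form the model and gains (14), (15).
3. Compute the weights by Lemma 3.

Every choice in the first step gives an exact match, so the hardness in Proposition 9 concerns only minimality of the order. Proposition 10 does not address recursive feasibility or stability when constraints are active.

## VI. Examples

### Delayed Feedback

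Take Example 1 with $g=1/2$. Choosing $\mathcal V=\{0\}$, $E_1=E_2=1$, $F_1=-1$ and $F_2=0$ gives
$$\bar A=\begin{bmatrix}1&1/2\\0&0\end{bmatrix},\quad \bar B=\begin{bmatrix}1\\0\end{bmatrix},\quad \bar C=\begin{bmatrix}1&0\end{bmatrix},\quad K=\begin{bmatrix}1&1/2\end{bmatrix},\quad L=\begin{bmatrix}0\\1\end{bmatrix}.$$
With $\xi=(x,d)$, suitable positive-definite weights are
$$\ell_0=x^2+d^2+(u+x+d/2)^2,\qquad W=\begin{bmatrix}1&-2&-2\\-2&21&17\\-2&17&14\end{bmatrix}.$$
The two Riccati equations hold with $P=I$, $\Gamma=2$, $\Pi=\begin{bmatrix}3&-2\\-2&4\end{bmatrix}$ and $\Sigma=17$. The strictly causal LQG controller is exactly $u_k=-y_{k-1}/2$, and $N^\star=2$.

### Decoupled Loops

Take $n$ independent copies of Example 1 with gains $g_i\in(1/4,1)$. If the gains are distinct, so are the closed-loop eigenvalues. Every real invariant subspace is then a sum of planes $(x_i,\eta_i)$. A sum of $j$ planes has $\varphi=j$ and $\delta=n-j$, so $N^\star=2n=n+n_c$.

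If instead all gains equal $g$ and $n$ is even, the equation $g\Theta^2-\Theta+I=0$ has a real invertible solution made of $2\times2$ companion blocks. Its graph is invariant, so $N^\star=n$. An arbitrarily small change of the gains can therefore double the least order.

## VII. Conclusions

Every stabilizing linear time-invariant output feedback of a strictly proper discrete-time plant is an LQG controller, with positive-definite weights, for a model of that plant. The invariant subspaces of the closed loop determine exactly how many disturbance and filter states the model needs. The least order is at most $\max\{n,n_c\}+1$ for minimal SISO loops and generic loops, and it reaches $n+n_c$ in the worst case. We have not determined the least order when cross terms are forbidden; for strictly proper controllers it lies between $N^\star$ and $N^\star+m+p$.

## References

[1] S. Di Cairano and A. Bemporad, "Model predictive control tuning by controller matching," *IEEE Trans. Autom. Control*, vol. 55, 2010.

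[2] Q. N. Tran, L. Özkan, and A. C. P. M. Backx, "Generalized predictive control tuning by controller matching," *J. Process Control*, vol. 25, 2015.

[3] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, 1964.

[4] E. Kreindler and A. Jameson, "Optimality of linear control systems," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[5] M. Zanon and A. Bemporad, "Constrained controller and observer design by inverse optimality," arXiv:2003.10166.

[6] D. J. Bender and R. A. Fowell, "Computing the estimator-controller form of a compensator," *Int. J. Control*, vol. 41, 1985.

[7] D. Alazard and P. Apkarian, "Exact observer-based structures for arbitrary compensators," *Int. J. Robust Nonlinear Control*, vol. 9, pp. 101–118, 1999.

[8] F. Delmond, D. Alazard, and C. Cumer, "Cross standard form: a solution to improve a given controller with $H_2$ or $H_\infty$ specifications," *Int. J. Control*, vol. 79, 2006.

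[9] E. N. Hartley and J. M. Maciejowski, "Designing MPC controllers by reverse-engineering existing LTI controllers," arXiv:1109.2816, 2011.

[10] Y. Rahman et al., Lecture Notes column on observer-based compensators, *IEEE Control Syst. Mag.*, p. 116 ff., Feb. 2017.

[11] T.-T. Tay, I. Mareels, and J. B. Moore, *High Performance Control*. Birkhäuser, 1998.

[12] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[13] J. M. Schumacher, "Compensator synthesis using (C,A,B)-pairs," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[14] J. Edmonds, "Matroid intersection," *Ann. Discrete Math.*, vol. 4, 1979.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
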